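# On the Complexity of Higher-Order Symmetric Duality in Convex–Concave Multiobjective Programming Involving Cones

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine how much derivative information is needed to find the value of a multiobjective symmetric dual pair within $\varepsilon$ for all weights at once. The $l\ge2$ objectives consist of convex–concave functions with Lipschitz $k$th derivatives and known support functions. Saddle points and gradients are bounded, and the dimension is unrestricted. For every $k\ge1$, the worst-case number of Taylor expansion points needed to certify this accuracy is of exact order $\varepsilon^{-(l-1)}$. The number of evaluations needed by a deterministic method is of order $\varepsilon^{-(l-1)-2/(3k-1)}$, up to logarithmic factors. We also determine both quantities for every small modulus of strong convexity–concavity. The upper bounds are attained by higher-order Mond–Weir and Wolfe pairs, after regularization if the modulus is below $\varepsilon$.

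**Keywords** Multiobjective programming · Higher-order Mond–Weir symmetric dual model · Higher-order Wolfe symmetric dual model · Duality gap · Oracle complexity

## 1 Introduction

Dantzig, Eisenberg and Cottle [7] introduced symmetric dual nonlinear programs, and Mangasarian [11] introduced duals of second and higher order. Chen [5] combined these ideas for nondifferentiable multiobjective programs. Agarwal et al. [1] and Lee and Kim [9] treated cone constraints. Yang, Yang and Yip [19] then revisited strong and converse duality for the resulting Mond–Weir and Wolfe pairs. Such theorems concern one exact solution. The practical reason offered in [19] for raising the order is different: it should give better bounds from approximate information. We ask how much better these bounds can be, and what it costs to find them.

A convex–concave symmetric pair with $l$ objectives has a value $V(\lambda)$ for each weight $\lambda$, so the task is to enclose the whole function $V$. For an ordinary convex program $V$ is concave, and Dudley's argument [8] shows that $O(\varepsilon^{-(l-1)/2})$ weights suffice. Bergou et al. [2] and Cristofari et al. [6] gave upper complexity bounds for Newton-type and higher-order methods on Pareto fronts. Sampaio [17] gave lower bounds for finding one Pareto stationary point.

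For a single saddle problem, the first-order complexity is of order $\varepsilon^{-1}$ [12, 15]. Recently, Chen et al. [4] obtained the lower bound $\varepsilon^{-2/(3k-1)}$ for a class of methods of order $k$, and Li et al. [10], in their near-optimal analysis, removed the restriction on the method. These results leave open the cost of all weights together, since one evaluation of higher derivatives might serve many weights.

We settle this question for convex–concave data with Lipschitz $k$th derivatives, under the boundedness conditions of Definition 2.1 and in unrestricted dimension. Let $\mu$ be the modulus of strong convexity–concavity, with $\varepsilon\le\mu$ and $\mu$ small, and put $\rho=\max\{(\varepsilon/\mu)^{1/2},\varepsilon^{1/(k+1)}\}$. The worst-case number of expansion points in a certificate, and the number of evaluations needed by a deterministic method, are of order

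$$
(\mu\rho)^{-(l-1)}\qquad\text{and}\qquad(\mu\rho)^{-(l-1)}\big(\rho^{k+1}/\varepsilon\big)^{2/(3k-1)},
$$

respectively. The first estimate is sharp up to constants and the second up to logarithms. The case $\mu=0$ behaves like $\mu=\varepsilon$. The lower bounds hold whichever dual model is used.

The exponent $2/(3k-1)$ for one weight is not new. Our main contribution is to show that the cost of a warm-started solve must be paid separately for about $(\mu\rho)^{-(l-1)}$ weights. To do so we construct a smooth convex–concave chain that can be switched off, so that each evaluation makes progress on at most one of many such chains.

## 2 Notations and Preliminaries

Fix $k\ge1$, $l\ge2$ and $d=l-1$. Let $K\supseteq\mathbb R^l_+$ be a pointed closed convex cone. A star denotes the positive polar cone, and $e=(1,\dots,1)^T$. The weight set

$$\Lambda=\{\lambda\in K^*:\lambda^Te=1\}$$

is a compact convex subset of the unit simplex and has dimension $d$. The positive constants $c,c_0,C$, and those in $O(\cdot)$, depend only on $k,l,K$. Norms are Euclidean or the induced operator norms, unless indicated otherwise.

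Let $Q_1\subseteq\mathbb R^n$ and $Q_2\subseteq\mathbb R^m$ be closed convex cones, and put $Q=Q_1\times Q_2$. Let $C_i\subset\mathbb R^n$ and $D_i\subset\mathbb R^m$ be nonempty compact convex sets. We write $s(\cdot|C_i)$ for the support function and $N_Q$ for the normal cone. A subscript $\lambda$ denotes a weighted sum, as in $f_\lambda=\sum_i\lambda_if_i$. Put

$$
L_i(x,y)=f_i(x,y)+s(x|C_i)-s(y|D_i),\qquad V(\lambda)=\inf_{x\in Q_1}\sup_{y\in Q_2}L_\lambda(x,y).
$$

**Definition 2.1** For $\mu\ge0$, the class $\mathcal P(\mu)$ consists of all such problems, in all dimensions, that satisfy the following conditions for each $i$.

- (I) $f_i\in C^k(\mathbb R^n\times\mathbb R^m)$, and $\nabla^kf_i$ is $1$-Lipschitz.
- (II) $f_i(\cdot,y)$ and $-f_i(x,\cdot)$ are $\mu$-strongly convex (convex if $\mu=0$).
- (III) $C_i$ and $D_i$ lie in the unit balls, and $\|\nabla f_i\|\le1$ on the unit ball. For each $\lambda\in\Lambda$, the function $L_\lambda$ has a saddle point on $Q$ of norm at most $1$.

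The dimensions, $\mu$, $Q$, $C_i$ and $D_i$ are the *known data*. An *evaluation* at $\zeta\in\mathbb R^{n+m}$ returns $\nabla^jf_i(\zeta)$ for all $i$ and $0\le j\le k$.

**Definition 2.2** A set $Z$ is an *$\varepsilon$-certificate* for a problem in $\mathcal P(\mu)$ if every problem in $\mathcal P(\mu)$ with the same known data and the same evaluations on $Z$ has a value function within $\varepsilon$ of $V$ on $\Lambda$. Let $\mathcal N(\varepsilon,\mu)$ be the least number such that every problem in $\mathcal P(\mu)$ has an $\varepsilon$-certificate of at most that size.

**Definition 2.3** Let $\mathcal T(\varepsilon,\mu)$ be the least number of adaptive evaluations with which a deterministic method can, for every problem in $\mathcal P(\mu)$, return a function within $\varepsilon$ of $V$ on $\Lambda$. The method receives the known data, and only evaluations are counted.

For $0<\varepsilon\le\mu\le1$ we write

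$$
\rho=\max\{(\varepsilon/\mu)^{1/2},\varepsilon^{1/(k+1)}\},\qquad S=(\rho^{k+1}/\varepsilon)^{2/(3k-1)}.\tag{2.1}
$$

Then $\rho\le1$, $S\ge1$ and $\mu\rho^2\ge\varepsilon$.

The saddle points of $L_\lambda$ are the zeros of the maximal monotone operator $M_\lambda=F_\lambda+B_\lambda$, where

$$
F_i=(\nabla_xf_i,-\nabla_yf_i),\qquad B_\lambda(x,y)=\sum_i\lambda_i\big[\partial s(x|C_i)\times\partial s(y|D_i)\big]+N_Q(x,y).
$$

If $\mu>0$, this operator is $\mu$-strongly monotone and has a unique zero $\zeta(\lambda)$.

**Lemma 2.1** *Let $\mu>0$ and $\lambda,\lambda'\in\Lambda$. Then $M_\lambda(\zeta(\lambda'))$ contains a vector of norm at most $3\|\lambda-\lambda'\|_1$, and $\|\zeta(\lambda)-\zeta(\lambda')\|\le3\|\lambda-\lambda'\|_1/\mu$.*

*Proof* In the inclusion $0\in M_{\lambda'}(\zeta(\lambda'))$, keep the subgradients and the normal vector and change the weights. By (III), each weight multiplies a vector of norm at most $1+\sqrt2$. The second claim follows from strong monotonicity. $\square$

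## 3 Mond–Weir and Wolfe Type Higher-Order Symmetric Duality

We use the models of [19], with the same weight $\lambda\in\Lambda$ fixed in both programs. Given kernels $h_i(x,y,p_i)$ and $g_i(u,v,r_i)$, put

$$
\begin{aligned}
P_i&=f_i(x,y)+s(x|C_i)-y^Tz_i+h_i-p_i^T\nabla_{p_i}h_i,& Y&=\sum_i\lambda_i[\nabla_yf_i(x,y)-z_i+\nabla_{p_i}h_i],\\
P_i'&=f_i(u,v)-s(v|D_i)+u^T\omega_i+g_i-r_i^T\nabla_{r_i}g_i,& X&=\sum_i\lambda_i[\nabla_xf_i(u,v)+\omega_i+\nabla_{r_i}g_i].
\end{aligned}
$$

The Mond–Weir pair is

$$
\begin{aligned}
&\textbf{(MHNP)}&&\text{Minimize }(P_1,\dots,P_l)&&\text{subject to }-Y\in Q_2^*,\ y^TY\ge0,\ x\in Q_1,\ z_i\in D_i,\\
&\textbf{(MHND)}&&\text{Maximize }(P_1',\dots,P_l')&&\text{subject to }X\in Q_1^*,\ u^TX\le0,\ v\in Q_2,\ \omega_i\in C_i.
\end{aligned}
$$

The Wolfe pair (WHNP), (WHND) omits the two scalar inequalities and has the objectives $P_i-y^TY$ and $P_i'-u^TX$.

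Consider a problem in $\mathcal P(\mu)$ with $\mu>0$. Let $\hat f_i$ be the Taylor polynomial of $f_i$ of degree $k$ at a point $\zeta^\circ$. Put $R(\zeta)=\|\zeta-\zeta^\circ\|$ and $E=R^{k+1}+R^{2k}/\mu$. We take the *Taylor kernels*

$$
\begin{aligned}
h_i(x,y,p)&=\big(\hat f_i-f_i+E\big)(x,y)+p^T\nabla_y(\hat f_i-f_i)(x,y)-\tfrac\mu4\|p\|^2,\\
g_i(u,v,r)&=\big(\hat f_i-f_i-E\big)(u,v)+r^T\nabla_x(\hat f_i-f_i)(u,v)+\tfrac\mu4\|r\|^2.
\end{aligned}
$$

Then $f_i$ cancels, and

$$
P_i=\hat f_i+E+\tfrac\mu4\|p_i\|^2+s(x|C_i)-y^Tz_i,\qquad Y=\sum_i\lambda_i\big[\nabla_y\hat f_i-z_i-\tfrac\mu2p_i\big].\tag{3.1}
$$

The same happens in the duals. Hence all four programs are determined by the known data and one evaluation at $\zeta^\circ$.

**Theorem 3.1 (Weak Duality)** *With the Taylor kernels, the $\lambda$-weighted objective is at least $V(\lambda)$ at every feasible point of either primal program. It is at most $V(\lambda)$ at every feasible point of either dual program.*

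*Proof* By (I), $|f_i-\hat f_i|\le R^{k+1}$ and $\|\nabla(f_i-\hat f_i)\|\le R^k$. Evaluate $\hat f_i$, $R$ and $E$ at $(x,y)$. By (II), for every $v$,

$$
\begin{aligned}
f_i(x,v)&\le\hat f_i+R^{k+1}+\nabla_y\hat f_i^T(v-y)+R^k\|v-y\|-\tfrac\mu2\|v-y\|^2\\
&\le\hat f_i+E+\nabla_y\hat f_i^T(v-y)-\tfrac\mu4\|v-y\|^2\\
&\le\hat f_i+E+\tfrac\mu4\|p_i\|^2+\big(\nabla_y\hat f_i-\tfrac\mu2p_i\big)^T(v-y).
\end{aligned}
$$

Since $s(v|D_i)\ge v^Tz_i$, (3.1) gives $L_\lambda(x,v)\le P_\lambda+Y^T(v-y)$. For $v\in Q_2$ we have $Y^Tv\le0$, so $V(\lambda)\le P_\lambda-y^TY$. This proves the claim for both primal programs. Exchanging the two variables and replacing $f_i$ by $-f_i$ proves it for the duals. $\square$

**Theorem 3.2 (Approximate Strong Duality)** *Let $\xi\in M_\lambda(\zeta)$. With the Taylor kernels, each of the four programs has a feasible point whose $i$th objective is within $3E(\zeta)+2\|\xi\|^2/\mu$ of $L_i(\zeta)$ for every $i$.*

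*Proof* Write $\zeta=(x,y)$ and $\xi_y=-\nabla_yf_\lambda+\sum_i\lambda_iz_i+\nu$, where $z_i\in\partial s(y|D_i)$ and $\nu\in N_{Q_2}(y)$. Since $Q_2$ is a cone, $-\nu\in Q_2^*$ and $y^T\nu=0$. Take

$$p_1=\dots=p_l=\tfrac2\mu\big[\nabla_y(\hat f_\lambda-f_\lambda)-\xi_y\big].$$

Then $Y=\nu$, so the point is feasible for both primal programs and their objectives coincide. Since $y^Tz_i=s(y|D_i)$, (3.1) gives

$$
0\le P_i-L_i(\zeta)\le R^{k+1}+E+(R^k+\|\xi\|)^2/\mu\le3E+2\|\xi\|^2/\mu.
$$

The dual statements follow by symmetry. $\square$

## 4 Upper Complexity Bounds

We first need a single-weight method that allows warm starts and nondifferentiable terms. Its exponent is that of [4, 10], and we claim no novelty for the rate. It combines the proximal point method [16] with extrapolation and with steps restricted to a ball, as in [3].

**Lemma 4.1** *Let $0<\varepsilon\le\mu\le c_0$. Let $M=M_\lambda-\xi_0$, where $\xi_0$ is a known vector, and let $\zeta^*$ be its zero. Suppose that $M(\bar\zeta)$ contains a vector of norm at most $3\mu\rho$, and that a point within $\varepsilon^2$ of $\bar\zeta$ is given. Then $O(S\log^2(1/\varepsilon))$ evaluations yield a point within $\varepsilon^2$ of $\zeta^*$.*

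*Proof* Put $\delta=(\mu^3\rho^2)^{1/(3k-1)}$, $\gamma=4\delta^{k-1}$, $\eta=\varepsilon^3/10$ and $\Pi=(I+M/\gamma)^{-1}$. Then $\varepsilon^{3/2}\le\delta\le1$ and

$$
\delta^{k-1}/\mu=(\mu\rho)^2/\delta^{2k}=(\rho^{k-1}/\mu)^{2/(3k-1)}\le S.\tag{4.1}
$$

We first compute $v^*=\Pi u$, for a given $u$, from a starting point $v\in Q$. One evaluation gives the Taylor polynomial $\hat F$ of $F_\lambda$ of degree $k-1$ at $v$. Choose $w$ and $\vartheta\ge0$ with

$$
0\in\hat F(w)+B_\lambda(w)-\xi_0+\gamma(w-u)+\vartheta(w-v),\qquad\|w-v\|\le\delta,\qquad\vartheta(\delta-\|w-v\|)=0.
$$

These are the conditions for a variational inequality with a continuous operator and a convex term on the compact set $Q\cap\{\|w-v\|\le\delta\}$, so a solution exists. By (I), $\|F_\lambda(w)-\hat F(w)\|\le\frac\gamma4\|w-v\|$. Strong monotonicity of $M+\gamma(\cdot-u)$ therefore gives

$$
\gamma\|w-v^*\|^2\le\tfrac\gamma4\|w-v\|\,\|w-v^*\|+\vartheta\langle v-w,w-v^*\rangle.
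$$

If the last term is nonpositive, then $\|w-v^*\|\le\|w-v\|/4$, and hence $\|w-v^*\|\le\|v-v^*\|/3$. If it is positive, then $\|w-v\|=\delta$ and $\|w-v^*\|^2\le\|v-v^*\|^2-\delta^2$.

Replace $v$ by $w$ and repeat until $\|w-v\|\le\eta$. At that moment $\vartheta=0$, so $\|w-v^*\|\le\eta$. The test is passed at the latest when $\|v-v^*\|\le\eta/2$. From an initial distance $D$, the cost is thus

$$O\big(D^2/\delta^2+\log(1/\varepsilon)\big).\tag{4.2}$$

Now let $\zeta_{-1}=\zeta_0$ be the given point. Compute $\zeta_{t+1}$ within $\eta$ of $\Pi\zeta_t$, starting from the projection of $2\zeta_t-\zeta_{t-1}$ onto $Q$. The map $\Pi$ is a contraction with factor $(1+\mu/\gamma)^{-1}$. So the accumulated error is at most $\eta(1+\gamma/\mu)\le\varepsilon^2/2$. Since $\|\zeta_0-\zeta^*\|\le4$, (4.1) shows that $O(S\log(1/\varepsilon))$ steps reach the required accuracy.

It remains to sum (4.2). Put $\bar\zeta_t=\Pi^t\bar\zeta$, $\Delta_t=\bar\zeta_{t+1}-\bar\zeta_t$ and $\Delta_{-1}=0$. We have $\|\zeta_t-\bar\zeta_t\|\le2\varepsilon^2$, so the initial distance in step $t$ is at most $\|\Delta_t-\Delta_{t-1}\|+8\varepsilon^2$. By hypothesis $\bar\zeta=\Pi(\bar\zeta+\xi/\gamma)$ with $\|\xi\|\le3\mu\rho$, whence $\|\Delta_0\|\le3\mu\rho/\gamma$. Firm nonexpansiveness of $\Pi$ gives

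$$\|\Delta_t\|^2+\|\Delta_t-\Delta_{t-1}\|^2\le\|\Delta_{t-1}\|^2\qquad(t\ge1).$$

Therefore $\sum_{t\ge0}\|\Delta_t-\Delta_{t-1}\|^2/\delta^2\le2\|\Delta_0\|^2/\delta^2=O(S)$ by (4.1). Since $\varepsilon^2\le\delta$, the lemma follows. $\square$

**Theorem 4.1 (Upper Bounds)** *For $0<\varepsilon\le\mu\le c_0$,*

$$
\mathcal N(\varepsilon,\mu)\le C(\mu\rho)^{-d},\qquad\mathcal T(\varepsilon,\mu)\le C(\mu\rho)^{-d}S\log^2(1/\varepsilon).
$$

*For every $\lambda\in\Lambda$, the Taylor kernels at one of the points found give both pairs of Sect. 3 a weighted duality gap of at most $\varepsilon$.*

*Proof* Let $\{\lambda^j\}$ be a maximal $\mu\rho/100$-separated subset of $\Lambda$ in $\|\cdot\|_1$. It has $O((\mu\rho)^{-d})$ elements. Let $\zeta^j$ be any point within $\varepsilon^2$ of $\zeta(\lambda^j)$. Given $\lambda$, choose $j$ with $\|\lambda-\lambda^j\|_1\le\mu\rho/100$, and take $\zeta^\circ=\zeta^j$. By Theorem 3.2, the gap is at most $6E(\zeta)+4\|\xi\|^2/\mu$ whenever $\xi\in M_\lambda(\zeta)$.

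If $\rho^2=\varepsilon/\mu$, take $\zeta=\zeta(\lambda^j)$. Then $E(\zeta)\le2\varepsilon^3$, and Lemma 2.1 provides $\xi$ with $\|\xi\|^2/\mu\le\varepsilon/1000$.

If $\rho^{k+1}=\varepsilon$, take $\zeta=\zeta(\lambda)$ and $\xi=0$. Lemma 2.1 gives $R(\zeta)\le\rho/10$. Since $\rho^{2k}/\mu=\varepsilon^2/(\mu\rho^2)\le\varepsilon$, we get $E(\zeta)\le\varepsilon/50$.

In both cases the gap is at most $\varepsilon$. By Theorem 3.1, the resulting interval contains the value of every problem in $\mathcal P(\mu)$ with the same known data and the same evaluation at $\zeta^j$. Thus $\{\zeta^j\}$ is an $\varepsilon$-certificate, and its evaluations determine an $\varepsilon$-approximation of $V$.

To find $\zeta^1$, use one evaluation to obtain $\xi_0\in M_{\lambda^1}(0)$ with $\|\xi_0\|\le3$. Put $H=\lceil1/(\mu\rho)\rceil$ and apply Lemma 4.1 successively to $M_{\lambda^1}-(1-h/H)\xi_0$ for $h=1,\dots,H$. Since $\Lambda$ is connected, so is the graph joining weights $\lambda^j$ at distance at most $\mu\rho/50$. Lemmas 2.1 and 4.1 produce the remaining points along a spanning tree. As $d\ge1$, Lemma 4.1 is used $O((\mu\rho)^{-d})$ times. $\square$

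## 5 Lower Complexity Bounds

We use a resisting oracle [13], and we hide directions by making couplings vanish near the origin, as in [18]. The derivative estimates use local norms of the kind familiar from self-concordance [14]. The additional feature of the chain below is a scalar switch $\kappa$. When $\kappa=0$, no choice of the other variables activates a coupling.

Fix $C^\infty$ functions with the following properties.

- $\varphi:\mathbb R\to\mathbb R$ satisfies $0<\varphi''\le2$, with $\varphi(t)=t^2$ for $t\ge-1$ and $\varphi''(t)=t^{-2}$ for $t\le-2$.
- $q:(-1,\infty)\to\mathbb R$ satisfies $q''>0$, with $q(t)=t^2/2$ on $[-\frac12,3]$ and $q''\ge1$ on $(-1,3]$. Near $-1$ and near $\infty$, $q''(t)=(1+t)^{-2}$.
- $\chi:\mathbb R\to[0,1]$ equals $1$ on $(-\infty,2]$ and $0$ on $[3,\infty)$.

Then $\varphi,q\ge0$, $\varphi'>-5$ and $q_\infty:=\sup q'<\infty$. Moreover,

$$
|\varphi^{(j)}|\le C(\varphi'')^{j/2},\qquad|q^{(j)}|\le C(q'')^{j/2}\qquad(3\le j\le k+1).\tag{5.1}
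$$

Put $\pi(t,t')=tt'(1-\chi(t)\chi(t'))$. Let $G_0$ bound the first and second partial derivatives of $\pi(t,t')-tt'$ on $(-1,\infty)^2$. Set $G=4G_0+8$, $\theta=G/(G+2)$ and $\sigma_i=(-1)^{i+1}$. For $t\in(-1,\infty)^\nu$, $\kappa\in\mathbb R$ and $w\in\mathbb R^\nu$, define

$$
\Phi_\nu(t;\kappa,w)=\tfrac12(t_1-\kappa)^2+\sum_{i=1}^\nu\sigma_i\big[\varphi(t_i-w_i)+Gq(t_i)\big]+\sum_{i=1}^{\nu-1}\sigma_i\pi(t_i,t_{i+1}),
$$

$$
\Gamma_\nu(\kappa,w)=\min_{t_{\rm odd}}\max_{t_{\rm even}}\Phi_\nu(t;\kappa,w).
$$

**Lemma 5.1** *Let $N\ge2$ be even, $1\le\nu\le N$, $A=8Gq_\infty N$ and $\ell=\lceil\log_2A\rceil$.*

- (i) *$\Gamma_\nu$ is smooth, convex in $(\kappa,w_{\rm odd})$ and concave in $w_{\rm even}$. For $2\le j\le k+1$ we have $\|\nabla^j\Gamma_\nu\|\le C$, independently of $\nu$.*
- (ii) *$|\partial_\kappa\Gamma_\nu|\le\kappa+1$ for $\kappa\ge0$.*
- (iii) *Let $0\le\kappa\le A$, $h\ge1$, and $w_i=0$ for all $i>h$. Put $h'=h$ if $\kappa=0$, and $h'=h+\ell$ otherwise. If $h'\le\nu$, then $\Gamma_\nu=\Gamma_{h'}+\theta\sum_{i>h'}\sigma_iw_i^2$ in a neighborhood of $(\kappa,w)$.*
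- (iv) *Let $U_\nu(\kappa)$ be the saddle value of $\Xi(w)=\Gamma_\nu(\kappa,w)+\frac1{32N}\sum_i\sigma_iw_i^2$. The saddle point has norm at most $4|\kappa|\sqrt N$, and $U_N(A)-U_{N-1}(A)\ge A^2/4$.*

*Proof* (i) Put $H_i=\varphi''(t_i-w_i)+Gq''(t_i)$, increased by $1$ when $i=1$. The couplings contribute at most $2G_0\le G/2$ in absolute value to $\partial^2_{t_i}\Phi_\nu$. They contribute only when $t_i\le3$, where $q''\ge1$. Each coupling joins indices of opposite parity. Hence $\Phi_\nu$ is convex in $(t_{\rm odd},\kappa,w_{\rm odd})$ and concave in $(t_{\rm even},w_{\rm even})$. The off-diagonal part of $\operatorname{diag}(\sigma)\nabla^2_{tt}\Phi_\nu$ is skew, so

$$
\xi^T\operatorname{diag}(\sigma)\nabla^2_{tt}\Phi_\nu\,\xi\ge\tfrac12\sum_iH_i\xi_i^2.\tag{5.2}
$$

On each compact box in $(-1,\infty)^\nu$ containing $0$, there is a saddle point in $t$. Testing its variational inequality with $0$ gives

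$$
t_1(t_1-\kappa)+\sum_i\big(t_i[\varphi'(t_i-w_i)+Gq'(t_i)]-2G_0|t_i|\big)\le0.
$$

The left side tends to $+\infty$ if some $t_i$ tends to $-1$ or to $\infty$. So the saddle point is interior for a large box, and is then a global saddle point. By (5.2), it is unique and depends smoothly on $(\kappa,w)$. Since minimum and maximum may be exchanged, $\Gamma_\nu$ is convex–concave as stated.

To bound the derivatives, fix a point and rescale each $t_i$ by the value of $H_i^{1/2}$ there. In these coordinates, (5.2) gives $\|(\nabla^2_{tt}\Phi_\nu)^{-1}\|\le2$. The second derivatives involving $\kappa$ or $w$ have norm at most $C$, because $\varphi''\le\min\{2,H_i\}$ and $H_1\ge1$.

The derivatives of orders $3,\dots,k+1$ also have norm at most $C$. For a single term $\varphi$ or $q$, this follows from (5.1). For a coupling, these derivatives vanish unless both arguments are at most $3$, and then both scaling factors are at least $1$. Each variable occurs in a bounded number of terms, so the Cauchy–Schwarz inequality bounds the sum independently of $\nu$.

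Now differentiate $\nabla_t\Phi_\nu(t(\kappa,w);\kappa,w)=0$ a total of $j\le k$ times. This expresses $\nabla^2_{tt}\Phi_\nu\cdot\nabla^jt$ through the bounded tensors just listed and lower derivatives of $t$. By induction, $\nabla^jt$ is bounded in the rescaled coordinates. Differentiating $\nabla\Gamma_\nu=\nabla_{(\kappa,w)}\Phi_\nu$ involves only these bounded quantities, which proves (i).

(ii) Put $t_0=\kappa$ and $t_{\nu+1}=0$. If $t_i>1$, then $q'(t_i)>1$, and stationarity in $t_i$ gives

$$
t_{i-1}\ge t_{i+1}+\varphi'(t_i-w_i)+8>t_{i+1}+3>2.\tag{5.3}
$$

For $i=1$ the same inequalities hold with $\kappa-t_1$ on the left. Hence the indices with $t_i>1$ form an initial segment, which is empty if $\kappa=0$. On this segment $t_1<\kappa$ and $t_{i+1}<t_{i-1}$. Consequently

$$-1<t_i\le\max\{1,\kappa\}\qquad(1\le i\le\nu).\tag{5.4}$$

Since $\partial_\kappa\Gamma_\nu=\kappa-t_1$, (ii) follows.

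(iii) We claim that $t_{h'}\le1$. For $\kappa=0$ this was just shown. If $t_i>1$ and $w_i=0$, then (5.3) gives $t_{i-1}\ge2t_i$. So $t_{h+\ell}>1$ would imply $t_h>2^\ell\ge A$, contrary to (5.4).

Thus $t_i\le1$ for all $i\ge h'$. For nearby parameters these $t_i$ stay below $2$, so the couplings $\pi(t_i,t_{i+1})$ with $i\ge h'$ vanish near the saddle point. The stationarity system splits into that of $\Phi_{h'}$ and one scalar equation for each $i>h'$. For small $w_i$,

$$\min_t\,[\varphi(t-w_i)+Gq(t)]=\min_t\,[(t-w_i)^2+Gt^2/2]=\theta w_i^2.$$

This proves (iii).

(iv) Choosing $t_{\rm odd}=0$ shows that $\Xi\le\kappa^2/2$ when $w_{\rm odd}=0$. Choosing $t_{\rm even}=0$ shows that $\Xi\ge0$ when $w_{\rm even}=0$. At the saddle point $w$, strong convexity–concavity therefore gives

$$\|w\|^2/(32N)\le\Xi(0,w_{\rm even})-\Xi(w_{\rm odd},0)\le\kappa^2/2.$$

Let $\kappa=A$, and note that $\pi(A,t)=At$. For $\nu=N-1$, set $t_i=w_i=A$ at all odd indices. The couplings cancel, and

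$$U_{N-1}(A)\le\frac N2\Big(Gq_\infty A+\frac{A^2}{32N}\Big)\le\frac{A^2}8.$$

For $\nu=N$, set $t_i=w_i=A$ at all even indices. The couplings sum to $At_1$, and $\frac12(t_1-A)^2+At_1\ge A^2/2$. Hence $U_N(A)\ge A^2/2-A^2/8$. $\square$

**Theorem 5.1 (Lower Bounds)** *For $0<\varepsilon\le\mu\le c_0$,*

$$
\mathcal N(\varepsilon,\mu)\ge c(\mu\rho)^{-d},\qquad\mathcal T(\varepsilon,\mu)\ge c(\mu\rho)^{-d}\frac S{\log(1+S)}.
$$

*Both bounds hold already for $C^\infty$ problems with $Q=\mathbb R^{n+m}$, $C_i=\{0\}$ and $D_i=\{0\}$, in dimension polynomial in $1/\varepsilon$.*

*Proof* We may assume that $\varepsilon\le\mu/100$ and work with relaxed constants. Specifically, it suffices to construct problems that satisfy (II) with modulus $\mu/16$, satisfy (I) and (III) with a constant $b\ge1$ in place of each bound and radius $1$, and have values that must be distinguished when they differ by $\varepsilon/4$. Indeed, apply such a construction with the parameters $12b^{k+2}\varepsilon$ and $1200b^{k+2}\mu$, and replace $f_i(\zeta)$ by $b^{-k-2}f_i(b\zeta)$. The new problems lie in $\mathcal P(\mu)$, the values differ by at least $3\varepsilon$, and the quantities (2.1) change only by constant factors. For small $c_0$ we then also have $\rho\le1/10$.

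*Step 1: Many separated saddle points.* Choose linear forms $\tau_1,\dots,\tau_d$ such that the image of $\Lambda$ under $(\tau_1,\dots,\tau_d)$ contains $[0,1]^d$. Let $a\le1$ be a sufficiently large constant multiple of $\mu$. Define

$$
\Psi_\lambda(x,y)=\sum_{\alpha=1}^d\sum_{h=0}^{\lfloor1/a\rfloor-1}\Big[\frac a2(x_{\alpha h}^2-y_{\alpha h}^2)+(\tau_\alpha(\lambda)-ha)x_{\alpha h}y_{\alpha h}-ax_{\alpha h}\Big].
$$

This is affine in $\lambda$, so it equals $\sum_i\lambda_i\Psi_i$, where $\Psi_i$ corresponds to the $i$th unit vector. Each $\Psi_i$ is an $a$-strongly convex–concave quadratic, and $\|\nabla^2\Psi_i\|+\|\nabla\Psi_i(0)\|\le C$. With $s_\alpha=\tau_\alpha(\lambda)/a$, the saddle point is

$$
x_{\alpha h}=\frac1{1+(s_\alpha-h)^2},\qquad y_{\alpha h}=(s_\alpha-h)x_{\alpha h}.
$$

Its squared norm is $\sum_{\alpha,h}x_{\alpha h}\le5d$.

As $s_\alpha$ runs through $[h+\frac14,h+\frac13]$, the coordinate $x_{\alpha h}$ covers $[\frac9{10},\frac{16}{17}]$, while $x_{\alpha h'}\le\frac9{13}<\frac9{10}-\frac15$ for $h'\ne h$. For each $\alpha$ and $h$, select values of $x_{\alpha h}$ in this interval at spacing $2\rho$. Combining the choices over $\alpha$ gives weights $\lambda^1,\dots,\lambda^J$ whose saddle points have $x$-components $u_1,\dots,u_J$ with

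$$
J\ge(100a\rho)^{-d}\ge c(\mu\rho)^{-d},\qquad\|u_j-u_{j'}\|\ge2\rho\quad(j\ne j').
$$

*Step 2: Certificates.* Fix a smooth $\beta:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,\frac14]$ and to $0$ on $[\frac12,\infty)$. The functions $\beta_j(x)=\beta(\|x-u_j\|^2/\rho^2)$ have disjoint supports, and $\|\nabla^r\beta_j\|\le C\rho^{-r}$ for $r\le k+1$.

Compare the problems $f_i=\Psi_i$ and $f_i=\Psi_i+\varepsilon\beta_j$. By (2.1), the added term has derivatives of orders $1$, $2$ and $k+1$ bounded by $C\mu\rho$, $C\mu\le a/2$ and $C$, respectively. By strong monotonicity, it moves each saddle point by at most $C\rho$. Both problems therefore satisfy the relaxed conditions. Since $\beta_j=1$ near $u_j$, the saddle point for $\lambda^j$ is unchanged and the value rises by $\varepsilon$.

Any set of fewer than $J$ points misses the support of some $\beta_j$ in the $x$-variable, and so cannot distinguish these two problems. This proves the bound on $\mathcal N$. Applied to the points that a method evaluates on $\Psi$, it also shows that $J$ evaluations are necessary. This settles the case $\rho^{k+1}=\varepsilon$, in which $S=1$. From now on $\rho^2=\varepsilon/\mu$.

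*Step 3: One chain for each weight.* Choose an even $N\in[S,2S]$, take $A$ and $\ell$ from Lemma 5.1, and put $\delta=\rho/(A\sqrt N)$. Append $w^+\in\mathbb R^{2JN}$ to the minimizing variables and $w^-\in\mathbb R^{2JN}$ to the maximizing variables. Write $w=(w^+,w^-)$ and $[w]=\|w^+\|^2-\|w^-\|^2$.

Take orthonormal vectors $v_{ji}$ for $j\le J$ and $i\le N$, lying in the $w^+$-space for odd $i$ and in the $w^-$-space for even $i$. Given lengths $1\le\nu_j\le N$, put $w^j=(\langle v_{ji},w\rangle)_{i\le\nu_j}$. Let $w_\perp$ be the component of $w$ orthogonal to all $v_{ji}$ with $i\le\nu_j$. Define $f_i=\Psi_i+\Theta$, where

$$
\Theta(x,w)=\frac\varepsilon{A^2}\Big\{\sum_{j=1}^J\Gamma_{\nu_j}\big(A\beta_j(x),w^j/\delta\big)+\theta\,[w_\perp/\delta]+\frac{[w/\delta]}{32N}\Big\}.\tag{5.5}
$$

We verify the relaxed conditions. Near any point at most one $\beta_j$ is nonzero, and different chains use orthogonal coordinates. Also $\|\nabla^r(A\beta_j)\|\le C\delta^{-r}$ for $1\le r\le k+1$. Lemma 5.1(i), (ii) and the chain rule give

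$$
\|\nabla^r\Theta\|\le C\varepsilon A^{-2}\delta^{-r}+C\varepsilon\rho^{-r}\le C\varepsilon\rho^{-r}N^{(3r-4)/2}\qquad(2\le r\le k+1).
$$

For $r=k+1$ this is at most $C$, by the definition of $S$. This gives (I). For $r=2$ it is $C\mu N\le C$, because $S=(\rho^{k-1}/\mu)^{2/(3k-1)}\le1/\mu$. Since $\nabla\Theta(0,0)=0$, the gradients are bounded on balls of constant radius.

The last term of (5.5) equals $\mu[w]/32$. By Lemma 5.1(i), the only contribution to the Hessian that can have the wrong sign is $\varepsilon A^{-1}\partial_\kappa\Gamma_{\nu_j}\nabla^2\beta_j$. It acts on $x$ alone and has norm at most $C\varepsilon/\rho^2=C\mu\le a/2$. Thus (II) holds with modulus $\mu/16$.

Finally, $\|\nabla_x\Theta\|\le C\mu\rho$, so the $(x,y)$-part of each saddle point lies within $C\rho$ of that of $\Psi_\lambda$. For fixed $x$, the problem in $w$ separates, and at most one chain has $\kappa\ne0$. Lemma 5.1(iv) gives $\|w\|\le4A\sqrt N\delta=4\rho$. This completes (III).

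Near $u_j$ the function $\Theta$ does not depend on $x$. So for the weight $\lambda^j$, a saddle point is obtained by joining those of $\Psi_{\lambda^j}$ and $\Theta(u_j,\cdot)$. By Lemma 5.1(iv), changing $\nu_j$ from $N-1$ to $N$ raises $V(\lambda^j)$ by at least $\varepsilon/4$.

*Step 4: The resisting oracle.* Consider a deterministic method that makes fewer than $J\max\{1,(N-1)/\ell\}$ evaluations. We choose the vectors $v_{ji}$ while it runs. Let $h_j$ be the number already chosen in chain $j$, starting with $h_j=1$.

Suppose that the method requests a point $(x,y,w)$. If $\beta_j(x)>0$, which happens for at most one $j$, increase $h_j$ to $\min\{N,h_j+\ell\}$. Choose the new vectors orthonormal to the earlier ones and orthogonal to the $w$-components of all requests so far, including the present one. The dimension $2JN$ leaves room for this. Answer with the evaluation of $\Psi_i+\Theta$, where (5.5) is formed with the current lengths $h_1,\dots,h_J$.

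When the method stops, choose the remaining vectors in the same way. By the bound on the number of evaluations, some chain $j$ still has $h_j\le N-1$. Give all other chains length $N$, and give chain $j$ length either $N-1$ or $N$.

Each request is orthogonal to every vector chosen at or after that request. By Lemma 5.1(iii), both final problems therefore coincide, near each request, with the function used to answer it. The terms $\theta\sigma_iw_i^2$ in that lemma are exactly those absorbed into $\theta[w_\perp/\delta]$. The method thus returns the same output for two problems whose values at $\lambda^j$ differ by at least $\varepsilon/4$.

Hence at least $J(N-1)/\ell$ evaluations are necessary. Since $N-1\ge S/2$ and $\ell\le C\log(1+S)$, the theorem follows. $\square$

We now remove the assumption of strong convexity–concavity.

**Corollary 5.1** *For $0\le\mu\le\varepsilon\le c_0$ with $\varepsilon>0$,*

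$$
c\,\varepsilon^{-(l-1)}\le\mathcal N(\varepsilon,\mu)\le C\varepsilon^{-(l-1)},
$$

$$
\frac{c\,\varepsilon^{-(l-1)-2/(3k-1)}}{\log(1/\varepsilon)}\le\mathcal T(\varepsilon,\mu)\le C\varepsilon^{-(l-1)-2/(3k-1)}\log^2(1/\varepsilon).
$$

*Proof* Since $\mathcal P(\varepsilon)\subseteq\mathcal P(\mu)$, the lower bounds follow from Theorem 5.1 with modulus $\varepsilon$, for which $\rho=1$.

For the upper bounds, add $\frac\varepsilon4(\|x\|^2-\|y\|^2)$ to each $f_i$. Testing with a saddle point $\zeta^*$ in the unit ball shows that $V(\lambda)$ changes by at most $\varepsilon/4$. By monotonicity, the new saddle point $\zeta$ satisfies $\langle\zeta,\zeta-\zeta^*\rangle\le0$, so $\|\zeta\|\le1$. After halving $f_i$, $C_i$ and $D_i$, the problem lies in $\mathcal P(\varepsilon/4)$. Its evaluations are determined by the original ones. Theorem 4.1, with accuracy and modulus $\varepsilon/4$, now gives both upper bounds. $\square$

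**Remark 5.1** For a fixed $\mu\in(0,c_0]$ and $\varepsilon\to0$, the number of expansion points is of exact order $\varepsilon^{-(l-1)/(k+1)}$, with constants depending on $\mu$. If instead $\varepsilon\le\mu\le\min\{c_0,\varepsilon^{(k-1)/(k+1)}\}$, then $\rho^2=\varepsilon/\mu$. In that range the certificate of Theorem 4.1, with $\zeta^j=\zeta(\lambda^j)$, uses only values and gradients. By Theorem 5.1, derivatives of orders $2,\dots,k$ then reduce the worst-case number of expansion points by no more than a constant factor.
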